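# A FOURTH-ROOT LOWER BOUND AND RANK REVERSAL FOR ROBUST DISTANCE CORRELATION SCREENING UNDER NORMAL SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the robust distance correlation screening of Zhong, Zhu, Li, and Cui (2016) in single index models whose covariates form a spherical normal scale mixture. Suppose the covariates have sub-exponential tails and the response depends on their common scale, as it does in a linear model with nonconstant scale. Let $d=o(p)$ of the $p$ covariates be kept, where $d$ is at least twice the sparsity and $\log p=o(n)$. We show that a covariate whose coefficient is of smaller order than $\{\log(p/d)/n\}^{1/4}$ is lost with probability tending to one. For normal covariates and monotone links, order $(\log p/n)^{1/2}$ suffices. We find the exact boundary in terms of the curvature of the marginal utility, and characterize the scale distributions for which this curvature is never negative. Every bounded nonconstant scale admits a strictly increasing regression function and a sparse index for which the active covariates are ranked last. For contaminated normal covariates and coefficients below an explicit bound, a reversal of population utilities also occurs for mutual information, maximal correlation and Chatterjee's coefficient. No population reversal occurs for multivariate $t$ covariates with more than one degree of freedom.

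**Key words and phrases:** Distance correlation, elliptical distribution, lower bound, ranking consistency, single index models, sure screening property.

## 1. Introduction

Consider a response $Y$ and covariates $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ that follow the single index model

$$F(y\mid\mathbf x)=F(y\mid\mathbf x^{\mathrm T}\boldsymbol\beta_0),\qquad\|\boldsymbol\beta_0\|=1. \tag{1.1}$$

We call the unknown conditional distribution $F(\cdot\mid\cdot)$ the link. Let $\mathcal A=\{k:\beta_{0k}\ne0\}$ and $q=|\mathcal A|$. Zhong, Zhu, Li, and Cui (2016), ZZLC hereafter, proposed finding $\mathcal A$ in two stages. The first stage, DC-RoSIS, ranks the covariates by an estimate $\widehat\omega_k$ of

$$\omega_k=\mathrm{dcorr}\{X_k,F(Y)\}.$$

Here dcorr is the distance correlation (Székely, Rizzo, and Bakirov (2007)) and $F$ is the marginal distribution function of $Y$. The second stage fits a penalized linear quantile regression to the top ranked covariates. It is justified by the linearity of $E(\mathbf x\mid\mathbf x^{\mathrm T}\boldsymbol\beta_0)$, which holds for elliptical designs.

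ZZLC proved that thresholding $\widehat\omega_k$ retains $\mathcal A$, but gave no bound on the number of covariates retained. Other procedures come with such bounds (Fan and Lv (2008); Fan and Song (2010)), and Zhu et al. (2011) used a linearity condition in proving ranking consistency for theirs. We ask whether the theorem of ZZLC can be improved in these ways. We work with the designs

$$\mathbf x=V^{1/2}\mathbf g,\qquad\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p),\qquad V>0\text{ independent of }\mathbf g. \tag{1.2}$$

Apart from an atom at the origin, these are all the spherical laws that extend to every dimension (Schoenberg (1938)). They satisfy the linearity condition exactly.

Correlation among covariates is a known cause of failure for marginal screening (Fan and Lv (2008)), but it is absent from (1.2). Liu and Ruan (2024) showed that maximizing kernel dependence over sets of features can miss relevant ones, which is a different selection rule. The difficulty here is that the inactive covariates depend on $Y$ through $V$. Their utilities share a positive baseline, and an active covariate must stand out from it.

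We establish two consequences. The first is a sharp lower bound of order $\{\log(p/d)/n\}^{1/4}$ on the coefficients that survive when $d=o(p)$ covariates are kept. It holds under (A1)–(A3) below, which cover ordinary linear models with a nonconstant sub-exponential scale. In particular, under the conditions of ZZLC, sure screening by DC-RoSIS can require a model size that is not $o(p)$.

The second is that an active covariate can fall below the baseline. We determine the laws of $V$ for which some link makes this happen at the leading order in the coefficient. They include every bounded nonconstant $V$.

The multivariate $t$ design is an exception to the second phenomenon. For the bivariate $t$ law, Ansari and Fuchs (2025) proved monotonicity in the absolute correlation with respect to their conditional convex order, and Fuchs (2026) proved convexity of Chatterjee's coefficient in the correlation. In our setting, these results concern a response equal to the index. We prove the stronger ordering of Blackwell (1953), which applies to all links at once.

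Section 2 gives the lower bound and Section 3 studies the ranking. Examples are in Section 4 and limitations in Section 5. The Appendix contains the proofs.

## 2. A Lower Bound for DC-RoSIS

### 2.1. The marginal utility

We assume (1.1) and (1.2) throughout. Put $Z=\mathbf x^{\mathrm T}\boldsymbol\beta_0$, and let $Y$ have conditional law $F(\cdot\mid Z)$ given $(V,\mathbf g)$. The law of $V$ and the link are fixed, while $p$ and $\boldsymbol\beta_0$ may vary with the sample size $n$. We consider only links for which $F$ is continuous, so $U=F(Y)$ is uniform.

As in ZZLC, $\widehat\omega_k$ is the distance correlation of the empirical law of $\{X_{ik},F_n(Y_i)\}$, $i\le n$, where $F_n$ is the empirical distribution function of the responses. The set $\widehat{\mathcal A}_d$ holds the indices of the $d$ largest $\widehat\omega_k$.

Write $Z=V^{1/2}G$, let $G'$ be an independent standard normal variable, and put

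$$W_\rho=V^{1/2}\{\rho G+(1-\rho^2)^{1/2}G'\},\qquad\omega(\rho)=\mathrm{dcorr}(W_\rho,U).$$

Then $\omega_k=\omega(\beta_{0k})$, and every inactive covariate has utility $\omega(0)$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. For a bounded function $h$, define $a_j(v)=E[\{h(v^{1/2}G)-Eh(Z)\}\mathrm{He}_j(G)]$. With $V'$ an independent copy of $V$, put

$$\gamma(h)=E\left\{\frac{(VV')^{1/2}a_1(V)a_1(V')-Va_2(V)a_0(V')}{(V+V')^{1/2}}\right\}. \tag{2.1}$$

**Lemma 1.** *Suppose $E(V^{1/2})<\infty$. Then $\omega$ is even, and $\omega(0)>0$ if and only if $Y$ and $V$ are dependent. As $\rho\to0$,*

$$\omega^2(\rho)=\omega^2(0)+\Gamma\rho^2+O(\rho^4),\qquad\Gamma=\frac{4\int\gamma\{F(y\mid\cdot)\}\,dF(y)}{(2\pi)^{1/2}\,\mathrm{dcov}(Z,Z)\,\mathrm{dcov}(U,U)}. \tag{2.2}$$

We call $\Gamma$ the curvature.

### 2.2. The screening boundary

We use three conditions.

(A1) $E\exp(tV)<\infty$ for some $t>0$.

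(A2) $Y$ and $V$ are dependent.

(A3) $d\ge2q$, $p/d\to\infty$ and $\log p=o(n)$.

Under (1.2), Condition (A1) is equivalent to the tail condition (C1) of ZZLC. Condition (A2) excludes the normal design. In a linear model it excludes nothing else; see Example 1. Condition (A3) says that screening removes most of the covariates.

**Theorem 1 (Screening Boundary).** *Suppose* (A1)–(A3) *hold. The constant $\sigma$ defined at* (B.3)*, which depends only on the link and the law of $V$, is positive and finite. Put $r_n=\sigma\{2\log(p/d)/n\}^{1/2}$.*

(i) *The $d$th largest of $\widehat\omega_1^2,\ldots,\widehat\omega_p^2$ equals $\omega^2(0)+r_n\{1+o_p(1)\}$.*

(ii) *Let $k=k_n\in\mathcal A$ satisfy $\beta_{0k}^2/r_n\to b\in[0,\infty)$. Then*

$$\Pr(k\in\widehat{\mathcal A}_d)\to\begin{cases}0,&\Gamma b<1,\\1,&\Gamma b>1.\end{cases}$$

**Corollary 1.** *Suppose* (A1)–(A3) *hold, $\Gamma>0$, $|\beta_{0k}|=q^{-1/2}$ on $\mathcal A$, and $n/\{q^2\log(p/d)\}\to c<\infty$. If $c<2\sigma^2/\Gamma^2$, then $E|\mathcal A\cap\widehat{\mathcal A}_d|/q\to0$. If $c>2\sigma^2/\Gamma^2$ and $\log q=o\{\log(p/d)\}$, then $\Pr(\mathcal A\subseteq\widehat{\mathcal A}_d)\to1$.*

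The exponent $1/4$ comes from the classical distinction between degenerate and nondegenerate statistics (Hoeffding (1948)). The signal in $\widehat\omega_k^2$ has order $\beta_{0k}^2$. The noise in an inactive $\widehat\omega_k^2$ has order $n^{-1}$ for normal covariates, but order $n^{-1/2}$ under (A2).

ZZLC assume $q=O(n^{c_1})$ with $c_1<1/2$ in their condition (C4). For the two-stage procedure this range cannot be enlarged. If $q\ge n^{1/2}$, then some active coefficient has $\beta_{0k}^2\le n^{-1/2}=o(r_n)$, and under (A1)–(A3) the first stage loses it.

The next result shows that the loss is avoidable. Its first part is in the spirit of Zhu et al. (2011) and Li et al. (2012), and serves as a benchmark.

**Proposition 1.** *Suppose $E(U\mid Z=z)$ is nondecreasing and nonconstant, $p\to\infty$ and $\log p=o(n)$. There is a constant $K_0$, depending only on the link and the law of $V$, with the following property. If $\min_{k\in\mathcal A}|\beta_{0k}|\ge K_0(\log p/n)^{1/2}$, then ranking by the absolute sample covariance of $\Phi(X_k)$ and $F_n(Y)$ puts all active covariates first, with probability tending to one. If $V$ is constant, so does DC-RoSIS.*

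Here $\Phi$ is the standard normal distribution function, and we write $\varphi$ for its density. With equal coefficients and such a link, order $q\log p$ observations therefore suffice. Under (A1)–(A3), DC-RoSIS needs at least order $q^2\log(p/d)$.

## 3. Ranking of Active and Inactive Covariates

### 3.1. Rank reversal

When $\Gamma<0$, the population ranking itself is wrong for small coefficients. We now determine when this can occur. For a positive smooth density $f$ on $(0,\infty)$, define

$$\mathcal K_f(v,w)=\frac{\ell(v)+\ell(w)}{(v+w)^{1/2}}+\frac{vw}{(v+w)^{3/2}},\qquad\ell(v)=\frac{3v}2+\frac{v^2f'(v)}{f(v)}. \tag{3.1}$$

This kernel is conditionally positive semidefinite if $\sum_{i,j}c_ic_j\mathcal K_f(v_i,v_j)\ge0$ whenever $\sum_ic_i=0$.

**Theorem 2 (Rank Reversal).** *Suppose $V$ is nonconstant and $E(V^{1/2})<\infty$.*

(i) *We have $\Gamma\ge0$ for every link if and only if $V$ has a positive real analytic density $f$ on $(0,\infty)$ for which $\mathcal K_f$ is conditionally positive semidefinite.*

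(ii) *If this condition fails, then $\Gamma<0$ in a model $Y=m(Z)+\varepsilon$, with $m$ bounded and smooth and $\varepsilon$ an independent standard normal error. If $V$ is bounded, $m$ can be taken strictly increasing.*

(iii) *If $\Gamma<0$ and* (A1) *holds, there is $\rho_0>0$ with the following property. If $q$ and the nonzero coefficients are fixed, $\max_k|\beta_{0k}|<\rho_0$ and $\log p=o(n)$, then*

$$\Pr\Big(\max_{k\in\mathcal A}\widehat\omega_k<\min_{k\notin\mathcal A}\widehat\omega_k\Big)\to1.$$

Part (iii) applies, for example, to $q>\rho_0^{-2}$ equal coefficients. The active covariates then occupy the last $q$ positions. Thus, among the designs (1.2) with bounded $V$, only the normal one gives active covariates larger utilities than inactive ones in every monotone single index model.

One might try a different dependence measure. For the contaminated normal design, several common choices fail together, and by an arbitrarily large factor.

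**Theorem 3.** *Let $V$ take two values $v_1<v_2$, each with positive probability, and let $0<\rho^2<(v_2-v_1)/(v_2+v_1)$. For every $\epsilon>0$ there is a link, with $Y$ uniform on $(0,1)$, such that*

$$\mathcal M(W_0,Y)>0\qquad\text{and}\qquad\mathcal M(W_\rho,Y)\le\epsilon\,\mathcal M(W_0,Y).$$

*This holds simultaneously when $\mathcal M$ is the distance correlation, the maximal correlation, the mutual information, and the coefficient of Chatterjee (2021) with $Y$ as response.*

If $v_2>3v_1$, every $\boldsymbol\beta_0$ with $q\ge2$ has an active coefficient in this range. The contamination probability can be arbitrarily small.

### 3.2. The multivariate $t$ design

A positive baseline does not by itself force a reversal.

**Theorem 4.** *Let $V=\nu/\chi_\nu^2$ with $\nu>0$.*

(i) *For $0\le\rho_1<\rho_2<1$ there is a Markov kernel $\Pi$, not depending on the link, with the following property. If $W'$ is drawn from $\Pi(W_{\rho_2},\cdot)$ by independent randomization, then $(W',Y)$ has the law of $(W_{\rho_1},Y)$.*

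(ii) *If $\nu>1$ and $Y$ and $Z$ are dependent, then $\omega$ is strictly increasing on $[0,1)$.*

By (i) and data processing, the last three measures in Theorem 3 are nondecreasing in $|\rho|$ for every link. Distance correlation does not obey a data processing inequality, so (ii) needs its own argument. The $t$ design violates the tail condition of ZZLC, whereas the bounded scales in Theorem 2 satisfy it.

## 4. Examples

**Example 1.** Let $H(Y)=Z+\varepsilon$, where $H$ is an increasing bijection of $\mathbb R$ and $\varepsilon$ is independent with a symmetric unimodal density. This includes the Box–Cox links with normal or Cauchy errors simulated by ZZLC. Let $V$ be nonconstant and satisfy (A1). Since $U$ does not depend on $H$, we take $H$ to be the identity.

Condition (A2) holds because $E(e^{itY}\mid V)=e^{-t^2V/2}Ee^{it\varepsilon}$ is nonconstant for small $t\ne0$.

Also $\Gamma>0$. For $h=F(y\mid\cdot)$ we have $a_1<0$, so the first term of (2.1) is positive. The probability $\Pr(|s+\varepsilon|\le|y|)$ is nonincreasing in $|s|$, so $a_0$ is monotone. The second term is then nonnegative by (A.2) below. Theorem 1, Corollary 1 and Proposition 1 therefore apply to this model.

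Now take normal errors and

$$\boldsymbol\beta_0=\{(1-n^{-1/2})^{1/2},\,n^{-1/4},\,0,\ldots,0\}^{\mathrm T}.$$

All six conditions of ZZLC hold. Their tail, eigenvalue and error density conditions (C1)–(C3) are immediate. The sparsity and coefficient conditions (C4) and (C5) hold with $c_1=0$ and $c_2=1/2$. Their condition (C6), $\min_{k\in\mathcal A}\omega_k\ge2cn^{-\kappa}$, holds with $\kappa=0$, since $\omega_1\to\omega(1)>0$ and $\omega_2\to\omega(0)>0$.

Nevertheless, if $\log p=o(n)$, then $\Pr(2\in\widehat{\mathcal A}_d)\to0$ for every $d=o(p)$. This does not contradict their sure screening theorem. Here its threshold lies below the baseline and keeps all $p$ covariates with probability tending to one.

**Example 2.** The condition in Theorem 2(i) fails if $V$ is bounded, has an atom, or has a gap in its support. It also fails for the multivariate Laplace design, $f(v)=e^{-v}$. In that case $\ell(v)=3v/2-v^2$, and

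$$\lim_{w\to0}\{\mathcal K_f(v,v)-2\mathcal K_f(v,w)+\mathcal K_f(w,w)\}=v^{1/2}\{(2^{1/2}-2)(3/2-v)+2^{-3/2}\},$$

which is negative at $v=1/2$.

The condition holds for the inverse Gaussian density $f(v)\propto v^{-3/2}e^{-v-1/v}$, which satisfies (A1). Here

$$\mathcal K_f(v,w)=2(v+w)^{-1/2}+vw(v+w)^{-3/2}-(v^2+w^2)(v+w)^{-1/2}.$$

The first two terms are positive semidefinite. The last term, with its sign, is conditionally positive semidefinite because its mixed derivative $(v+w)^{-1/2}/4+3vw(v+w)^{-5/2}/2$ is positive semidefinite.

## 5. Discussions

The sample results assume the identity scatter matrix in (1.2). The population results hold for any scatter matrix, with $\rho$ the correlation parameter between a covariate and the index. Theorem 2(i) concerns the curvature only, and does not decide whether $\omega$ is monotone on all of $[0,1)$. The increasing function in Theorem 2(ii) has a steep rise far in the tail, so its reversal may be numerically small. Theorem 1 needs no special link.

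Given $V$, the inactive covariates are independent of $Y$, and $V$ is estimated consistently by $\|\mathbf x\|^2/p$. This suggests screening conditionally on $\|\mathbf x\|$. We have not analyzed that procedure.

## Appendix: Proof of Theorems

The letter $K$ denotes a constant whose value may change from line to line.

### Appendix A. Proof of Lemma 1

We use the Hilbert space form of distance covariance (Lyons (2013)). Since $|x-x'|=\int\{1(x\le s)-1(x'\le s)\}^2ds$, real random variables with finite means satisfy

$$\mathrm{dcov}^2(X,X^*)=4\iint\mathrm{cov}^2\{1(X\le s),1(X^*\le u)\}\,ds\,du. \tag{A.1}$$

For bounded $h$, put $D(x,\rho)=\mathrm{cov}\{h(Z),1(W_\rho\le x)\}$ and $N_h(\rho)=\int D^2(x,\rho)\,dx$. Substituting $u=F(y)$ in (A.1) gives

$$\mathrm{dcov}^2(W_\rho,U)=4\int N_{F(y\mid\cdot)}(\rho)\,dF(y).$$

The denominator of $\omega(\rho)$ is free of $\rho$, because $W_\rho$ has the law of $Z$.

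Let $\mathcal H=L^2(\mathbb R,t^{-2}dt)$ and $\chi(t)=E[\{h(Z)-Eh(Z)\}e^{itW_\rho}]$. Plancherel's identity gives $2\pi N_h(\rho)=\|\chi\|_{\mathcal H}^2$. The generating function of the Hermite polynomials gives, for $|\rho|<1$,

$$\chi=\sum_{j\ge0}\rho^j\chi_j,\qquad\chi_j(t)=\frac{(it)^j}{j!}E\{V^{j/2}a_j(V)e^{-Vt^2/2}\}.$$

We have $|a_j|\le2\|h\|_\infty(j!)^{1/2}$, and $\int t^{2j-2}v^je^{-vt^2}dt\le2j!\,v^{1/2}$ for $j\ge1$. In $\chi_0$ we may replace $e^{-Vt^2/2}$ by $e^{-Vt^2/2}-1$, since $Ea_0(V)=0$. Minkowski's inequality then yields $\|\chi_j\|_{\mathcal H}\le K\|h\|_\infty E(V^{1/4})$ for all $j$.

The function $\chi_j$ is real for even $j$ and imaginary for odd $j$. Hence $N_h$ is even and, uniformly over $\|h\|_\infty\le1$,

$$2\pi N_h(\rho)=\|\chi_0\|^2+\rho^2\{\|\chi_1\|^2+2\langle\chi_0,\chi_2\rangle\}+O(\rho^4).$$

Since $\int e^{-(v+w)t^2/2}dt=\{2\pi/(v+w)\}^{1/2}$, the coefficient of $\rho^2$ is $(2\pi)^{1/2}\gamma(h)$. This proves (2.2).

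Next, $W_0$ and $Y$ are independent if and only if $\mathrm{cov}\{1(Y\le y),e^{-Vt^2/2}\}=0$ for all $y$ and $t$. By uniqueness of Laplace transforms, this means that $Y$ and $V$ are independent. $\square$

We record a decomposition for later use. Differentiating the normal density in its variance shows that $a_2(v)=2va_0'(v)$. Therefore

$$\gamma(h)=\frac{\|\chi_1\|^2}{(2\pi)^{1/2}}+2Q(a_0),\qquad Q(a)=E\{V^2a'(V)J_a(V)\}, \tag{A.2}$$

where $J_a(v)=-\mathrm{cov}\{a(V),(v+V)^{-1/2}\}$. If $a$ is monotone, then $a'J_a\ge0$.

### Appendix B. Proof of Theorem 1 and Corollary 1

Let $F_Z$ be the distribution function of $Z$. Define

$$\psi_1(x)=1(x\le\cdot)-F_Z(\cdot)\in L^2(\mathbb R),\qquad\psi_2(u)=1(u\le\cdot)-(\cdot)\in L^2(0,1).$$

Then $\|\psi_1(x)\|^2\le|x|+E|Z|$ and $\|\psi_2(u)\|\le1$. Put

$$\Delta_\rho=E\{\psi_1(W_\rho)\otimes\psi_2(U)\},\qquad\Xi_1=E\{\psi_1(Z)^{\otimes2}\},\qquad\Xi_2=E\{\psi_2(U)^{\otimes2}\}.$$

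By (A.1), $\omega^2(\rho)=\mathcal R(\Delta_\rho,\Xi_1)$, where $\mathcal R(\Delta,\Xi)=\|\Delta\|^2/(\|\Xi\|\,\|\Xi_2\|)$.

We use Bernstein's inequality in Hilbert space (Pinelis (1994, Theorem 3.3)) in the following form. Suppose $\xi_1,\ldots,\xi_n$ are independent and centered, with $E\exp(s_0\|\xi_i\|)\le K_1$ for some $s_0>0$. Then, for $1\le t\le n$, we have $\|n^{-1}\sum_i\xi_i\|\le K(t/n)^{1/2}$ with probability at least $1-2e^{-t}$, where $K$ depends only on $s_0$ and $K_1$.

The vector

$$\big(\psi_1(X_k)\otimes\psi_2(U),\ \psi_1(X_k)^{\otimes2},\ \psi_1(X_k),\ \psi_2(U),\ |X_k|\big)$$

has norm at most $K(1+|X_k|)$, so the inequality applies to it under (A1). Call $k$ *$t$-regular* if the sample mean of this vector is within $K(t/n)^{1/2}$ of its expectation. Each $k$ fails to be $t$-regular with probability at most $2e^{-t}$.

**Lemma B.1.** *Suppose* (A1) *holds and $1\le t=o(n)$. Put $e_n=\|F_n-F\|_\infty=O_p(n^{-1/2})$. For large $n$, every $t$-regular $k$ satisfies*

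$$|\widehat\omega_k^2-\omega^2(\beta_{0k})|\le K\{(t/n)^{1/2}+e_n\}. \tag{B.1}$$

*If also* (A2) *holds and $k\notin\mathcal A$, then*

$$\Big|\widehat\omega_k^2-\omega^2(0)-n^{-1}\sum_{i=1}^nI(X_{ik},U_i)\Big|\le K(t/n+e_n), \tag{B.2}$$

*where*

$$I(x,u)=\omega^2(0)\left\{\frac{2\langle\Delta_0,\psi_1(x)\otimes\psi_2(u)\rangle}{\|\Delta_0\|^2}-\frac{\langle\Xi_1,\psi_1(x)^{\otimes2}\rangle}{\|\Xi_1\|^2}-1\right\}.$$

**Proof of Lemma B.1.** Replacing $F_n(Y_i)$ by $U_i$ changes each pairwise distance by at most $2e_n$. It therefore changes the squared sample distance covariance by at most $Ke_nn^{-1}\sum_i|X_{ik}|\le Ke_n$.

Let $\bar\Delta,\bar\Xi,\bar\psi_1,\bar\psi_2$ be the sample means of the first four components above. After the replacement, (A.1) shows that the squared sample distance covariance is $4\|\bar\Delta-\bar\psi_1\otimes\bar\psi_2\|^2$. The squared sample distance variance of $X_k$ is $4\|\bar\Xi-\bar\psi_1^{\otimes2}\|^2$. Both subtracted tensors have norm $O(t/n)$.

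The values $F_n(Y_i)$ are a permutation of $1/n,\ldots,1$, so their squared distance variance is $4\|\Xi_2\|^2+O(1/n)$. Hence

$$\widehat\omega_k^2=\mathcal R(\bar\Delta,\bar\Xi)+O(t/n+e_n).$$

The first two derivatives of $\mathcal R$ are bounded near $(\Delta_\rho,\Xi_1)$, uniformly in $\rho$. Taylor's formula gives (B.1) and (B.2). $\square$

**Proof of Theorem 1.** Define

$$\sigma^2=E[\mathrm{var}\{I(W_0,U)\mid V,U\}]. \tag{B.3}$$

This is finite, because $|I(x,u)|\le K(1+|x|)$.

Suppose $\sigma=0$. Given $(V,U)$, the variable $W_0$ has a positive density, and $I$ is continuous in $x$. So $I(x,u)$ is free of $x$ for almost every $u$. Integrating in $u$ and using $\int_0^1\psi_2(u)\,du=0$ shows that $\langle\Xi_1,\psi_1(x)^{\otimes2}\rangle$ is free of $x$. Then $\langle\Delta_0,\psi_1(x)\otimes\psi_2(u)\rangle$ is also free of $x$, and it vanishes because $E\psi_1(Z)=0$. But its expectation at $(W_0,U)$ is $\|\Delta_0\|^2$, which is positive by (A2). Thus $\sigma>0$.

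The law of $(V,Y)$ does not depend on $n$, so we may take the $(V_i,Y_i)$ from one infinite sequence. Let $\mathcal G$ be its $\sigma$-field. For $k\notin\mathcal A$, put

$$\zeta_{ik}=I(X_{ik},U_i)-E\{I(X_{ik},U_i)\mid V_i,U_i\},\qquad\bar\zeta_k=n^{-1}\sum_i\zeta_{ik}.$$

Given $\mathcal G$, the $\zeta_{ik}$ are independent and their laws do not depend on $k$. The average of the subtracted terms is the same for all $k\notin\mathcal A$. It is $O_p(n^{-1/2})$, since $EI(W_0,U)=0$.

Let $L=\log(p/d)$, so that $L\to\infty$ and $L=o(n)$. By (B.2), uniformly over inactive $2L$-regular $k$,

$$\widehat\omega_k^2=\omega^2(0)+\bar\zeta_k+o_p(r_n). \tag{B.4}$$

The expected number of indices that are not $2L$-regular is at most $2pe^{-2L}=o(d)$.

By (A1) and Jensen's inequality, $Ee^{s_0|\zeta_{ik}|}<\infty$ for some $s_0>0$. Expand the exponential and use $|\log(1+y)-y|\le y^2$ for $y\ge0$. This gives, for $|s|\le s_0/4$,

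$$\Big|\log E(e^{s\zeta_{ik}}\mid\mathcal G)-\frac{s^2}2E(\zeta_{ik}^2\mid\mathcal G)\Big|\le K|s|^3E(e^{s_0|\zeta_{ik}|}\mid\mathcal G).$$

Take $s=\theta(L/n)^{1/2}$, sum over $i$, and apply the strong law. With $S=(n/L)^{1/2}\bar\zeta_k$, we obtain almost surely

$$L^{-1}\log E(e^{\theta LS}\mid\mathcal G)\to\theta^2\sigma^2/2\qquad\text{for all real }\theta.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)), this limit implies $L^{-1}\log\Pr(S>s\mid\mathcal G)\to-s^2/(2\sigma^2)$ for every $s>0$.

For $c>0$, let $B_c$ count the inactive $k$ with $\bar\zeta_k>cr_n$. Given $\mathcal G$, it is binomial with mean

$$(p-q)e^{-\{c^2+o(1)\}L}=d\,e^{\{1-c^2+o(1)\}L}.$$

So $B_c/d$ tends in probability to $\infty$ if $c<1$, and to $0$ if $c>1$.

Fix $0<\epsilon<1$. By (B.4), with probability tending to one, at least $d$ of the $\widehat\omega_k^2$ exceed $\omega^2(0)+(1-\epsilon)r_n$, and at most $q+d/4<d$ exceed $\omega^2(0)+(1+\epsilon)r_n$. This proves (i).

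For (ii), apply (B.1) with $t=L^{1/2}$ and then Lemma 1:

$$\widehat\omega_k^2=\omega^2(\beta_{0k})+o_p(r_n)=\omega^2(0)+\Gamma br_n+o_p(r_n). \tag{B.5}$$

Comparison with (i) completes the proof. $\square$

**Proof of Corollary 1.** Here $b=(c/2)^{1/2}/\sigma$. The first claim follows from (ii), applied to the active index that is most likely to be retained. For the second, take $t=\log q+L^{1/2}=o(L)$. All active indices are then $t$-regular with probability tending to one, so (B.5) holds uniformly over $\mathcal A$. $\square$

### Appendix C. Proof of Proposition 1

Let $\theta(\rho)=\mathrm{cov}\{\Phi(W_\rho),U\}$ and $w(z)=\{E(U\mid Z=z)-E(U\mid Z=-z)\}/2$. For $z>0$ we have $w(z)\ge0$, with strict inequality for large $z$. Conditioning on $(V,Z)$ gives

$$\theta(\rho)=E\left(\left[\Phi\left\{\frac{\rho|Z|}{\sqrt{1+(1-\rho^2)V}}\right\}-\frac12\right]w(|Z|)\right).$$

Thus $\theta(0)=0$. Concavity of $\Phi$ on $[0,\infty)$ gives $|\theta(\rho)|\ge c|\rho|$ for some $c>0$.

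Let $\widehat\theta_k$ be the sample covariance in the proposition. By Hoeffding's inequality and $e_n=O_p(n^{-1/2})$, we have $\max_k|\widehat\theta_k-\theta(\beta_{0k})|\le K(\log p/n)^{1/2}$ with probability tending to one. This proves the first claim.

Now let $V$ be constant. Let $\widehat\Delta_k$ be the sample covariance tensor of $\psi_1(X_k)$ and $\psi_2\{F_n(Y)\}$. For inactive $k$, given the responses, it is an average of independent centered terms. Bernstein's inequality gives $\max_{k\notin\mathcal A}\|\widehat\Delta_k\|\le K(\log p/n)^{1/2}$ with probability tending to one. For every $k$,

$$|\widehat\theta_k|=\Big|\iint\widehat\Delta_k(s,u)\varphi(s)\,ds\,du\Big|\le\|\widehat\Delta_k\|.$$

Finally, with probability tending to one all indices are $(2\log p)$-regular, so the denominators of the $\widehat\omega_k$ are within a factor of two of each other. The second claim follows for large $K_0$. $\square$

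### Appendix D. Proof of Theorem 2

**Lemma D.1.** *If $\gamma(h)<0$ for a bounded $h$, then $\Gamma<0$ in a model $Y=m(Z)+\varepsilon$ with $m$ bounded and smooth and $\varepsilon$ standard normal. If $h$ is strictly increasing, so is $m$.*

**Proof of Lemma D.1.** The integrand of (2.1) is at most $K\|h\|_\infty^2V^{1/2}$ in absolute value. So $\gamma$ is continuous under bounded almost everywhere convergence, and we may smooth $h$ with a narrow normal kernel.

Take $m=\delta h$. Then $F(y\mid z)=\Phi(y)-\delta\varphi(y)h(z)+O(\delta^2)$ uniformly in $(y,z)$. Since $\gamma$ is a bounded quadratic form that ignores additive constants,

$$\delta^{-2}\int\gamma\{F(y\mid\cdot)\}\,dF(y)\to\gamma(h)\int\varphi^3(y)\,dy<0\qquad\text{as }\delta\downarrow0.\qquad\square$$

Let $\mathcal C$ be the space of smooth functions $a$ on $(0,\infty)$ with $a(v)$ and $va'(v)$ bounded.

**Lemma D.2.** *We have $\gamma(h)\ge0$ for all bounded $h$ if and only if $Q\ge0$ on $\mathcal C$.*

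**Proof of Lemma D.2.** Sufficiency follows from (A.2), because $a_0\in\mathcal C$.

For necessity, note that $\chi_1=0$ when $h$ is even. We have $E|v^{1/2}G|^{i\xi}=v^{i\xi/2}E|G|^{i\xi}$, and $E|G|^{i\xi}\ne0$ because the gamma function has no zeros. So every real trigonometric polynomial in $\log v$ equals, up to an additive constant, the function $a_0$ of some bounded even $h$. Hence $Q\ge0$ on these polynomials.

By dominated convergence, $Q$ is continuous under bounded pointwise convergence of $(a,va')$. Every $a\in C_c^\infty(0,\infty)$ is such a limit of trigonometric polynomials: periodize in $\log v$ with a growing period, and truncate the Fourier series. Every $a\in\mathcal C$ is such a limit of functions in $C_c^\infty(0,\infty)$, by smooth truncation in $\log v$. $\square$

**Lemma D.3.** *If $Q\ge0$ on $\mathcal C$, the law $\mu$ of $V$ has a positive real analytic density on $(0,\infty)$.*

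**Proof of Lemma D.3.** We use a resolvent argument of the kind familiar for monotone operators (Minty (1962)). Work with real functions in $\mathcal H$, and define

$$(Aa)(t)=\mathrm{cov}\{a(V),e^{-Vt^2/2}\},\qquad(Ba)(t)=-t^2E\{V^2a'(V)e^{-Vt^2/2}\}.$$

The bounds of Appendix A show that both maps take $\mathcal C$ into $\mathcal H$. Also $\langle Aa,Ba\rangle=(2\pi)^{1/2}Q(a)\ge0$. Hence $\|Aa\|\le\|(A+\epsilon B)a\|$ for every $\epsilon>0$.

Fix a strictly increasing $a_*\in\mathcal C$ and put $w=Aa_*$. Since $V$ is nonconstant, $w(t)<0$ for $t\ne0$. The linear functional $(A+\epsilon B)a\mapsto\langle Aa,w\rangle$ is well defined and has norm at most $\|w\|$. By the Riesz theorem there is $g_\epsilon$ with $\|g_\epsilon\|\le\|w\|$ and

$$\epsilon\langle Ba,g_\epsilon\rangle=\langle Aa,w-g_\epsilon\rangle\qquad\text{for all }a\in\mathcal C. \tag{D.1}$$

Taking $a=a_*$ gives

$$\|w-g_\epsilon\|^2\le2\langle w,w-g_\epsilon\rangle=2\epsilon\langle Ba_*,g_\epsilon\rangle\to0\qquad\text{as }\epsilon\to0.$$

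For $g\in\mathcal H$, put $\widetilde g(v)=\int(e^{-vt^2/2}-1)g(t)t^{-2}dt$. This function is analytic for $\mathrm{Re}\,v>0$, and $\widetilde g'(v)=-\frac12\int e^{-vt^2/2}g(t)\,dt$. Fubini's theorem gives

$$\langle Aa,g\rangle=\mathrm{cov}\{a(V),\widetilde g(V)\},\qquad\langle Ba,g\rangle=2E\{V^2a'(V)\widetilde g'(V)\}.$$

We have $\widetilde w'>0$. By the Cauchy–Schwarz inequality, $\widetilde g_\epsilon'\to\widetilde w'$ uniformly on compact subsets of $(0,\infty)$.

Take any $0<v_-<v_+<\infty$ with $\mu\{(v_-,v_+)\}>0$. Choose $\epsilon$ so small that $P(v)=2\epsilon v^2\widetilde g_\epsilon'(v)$ is positive on $[v_-,v_+]$. Let $r$ be the analytic function $\widetilde w-\widetilde g_\epsilon$ minus its $\mu$-mean. Then (D.1) reads

$$\int a'P\,d\mu=\int ar\,d\mu.$$

So $(P\mu)'=-(r/P)P\mu$ as distributions on $(v_-,v_+)$. It follows that $\mu$ has density $cP^{-1}\exp(-\int r/P)$ there. The constant $c$ is positive because the interval has positive mass. Such intervals exhaust $(0,\infty)$. $\square$

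**Proof of (i).** By Lemmas 1, D.1 and D.2, $\Gamma\ge0$ for every link if and only if $Q\ge0$ on $\mathcal C$. By Lemma D.3, it remains to treat $V$ with a positive analytic density $f$.

Let $a\in C_c^\infty(0,\infty)$ have $Ea(V)=0$. Integration by parts, followed by symmetrization, gives

$$\begin{aligned}Q(a)&=\iint a(v)\frac{\partial}{\partial v}\left\{\frac{v^2f(v)}{(v+w)^{1/2}}\right\}a(w)f(w)\,dv\,dw\\&=\frac12\iint\mathcal K_f(v,w)(af)(v)(af)(w)\,dv\,dw.\end{aligned}$$

Here $af$ ranges over all functions in $C_c^\infty(0,\infty)$ with integral zero. Since $\mathcal K_f$ is continuous, $Q\ge0$ for all these $a$ exactly when $\mathcal K_f$ is conditionally positive semidefinite.

This nonnegativity extends to $\mathcal C$. Given $a\in\mathcal C$, subtract its mean, which leaves $Q$ unchanged. Then truncate as in Lemma D.2, and restore mean zero with a vanishing multiple of a fixed bump function.

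**Proof of (ii).** The first claim follows from the proof of (i) and Lemma D.1. Now suppose $\bar v=\operatorname{ess\,sup}V<\infty$. For $M>1$, put $P_M=E\varphi(MV^{-1/2})$ and

$$h(z)=\Phi(z-1)+P_M^{-1}1(z>-M).$$

This function is bounded and strictly increasing. Write $a_j=a_j^{\circ}+a_j^{M}$ for the contributions of its two terms, and let $\lambda_M(v)=\varphi(Mv^{-1/2})/P_M$. Then $E\lambda_M(V)=1$. Direct integration and Mills' inequality give

$$a_1^M=\lambda_M,\qquad v^{1/2}a_2^M(v)=-M\lambda_M(v),\qquad E|a_0^M(V)|\le2\bar v^{1/2}/M.$$

Substitute these in (2.1). The product of the $a_1$ terms contributes $O(1)$, as does every term containing $a_2^\circ$. The product of $a_2^M$ and $a_0^M$ contributes $M\cdot O(1/M)$. Hence

$$\gamma(h)=-M\,E\{\lambda_M(V)V^{1/2}J_{a_0^\circ}(V)\}+O(1).$$

Up to an additive constant, $a_0^\circ(v)=\Phi\{-(1+v)^{-1/2}\}$, which is strictly increasing. So $v^{1/2}J_{a_0^\circ}(v)$ is positive, bounded and continuous. The probability measure $\lambda_M\,d\mu$ converges weakly to the point mass at $\bar v$ as $M\to\infty$. Therefore $\gamma(h)\to-\infty$, and Lemma D.1 applies.

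**Proof of (iii).** By Lemma 1 there is $\rho_0>0$ with $\omega(\rho)<\omega(0)$ for $0<|\rho|<\rho_0$. By (B.1) with $t=2\log(pn)$, we have $\max_k|\widehat\omega_k^2-\omega_k^2|=o_p(1)$. The gap between the active and inactive utilities is fixed, so the claim follows. $\square$

### Appendix E. Proof of Theorem 3

Let $\alpha_j=\Pr(V=v_j)$. For bounded $h$, define

$$T_rh(x)=E\{h(Z)\mid W_r=x\},\qquad\Lambda(h)=E\{h(Z)\mid V=v_2\}-E\{h(Z)\mid V=v_1\}.$$

Norms in this proof are in $L^2(F_Z)$. We first show that $\|T_\rho h\|$ can be arbitrarily small subject to $\Lambda(h)=1$.

Suppose not. Then $|\Lambda(h)|\le K\|T_\rho h\|$ for all bounded $h$. By the Riesz theorem, some $g\in L^2(F_Z)$ satisfies $\Lambda(h)=E\{h(Z)g(W_\rho)\}$ for all such $h$. Put $g_1=1+\alpha_1g$ and $g_2=1-\alpha_2g$. Since $h$ is arbitrary, the function

$$R(z)=v_j^{-1/2}\varphi(zv_j^{-1/2})\,E\{g_j(W_\rho)\mid Z=z,V=v_j\}$$

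is the same for $j=1$ and $j=2$.

The density ratio of $\mathcal N(\rho x,1-\rho^2)$ to $\mathcal N(0,1)$ has second moment $(1-\rho^4)^{-1/2}\exp\{\rho^2x^2/(1+\rho^2)\}$ under $\mathcal N(0,1)$. Taking $j=1$, the Cauchy–Schwarz inequality gives

$$|R(z)|\le K\exp\left\{-\frac{z^2}{2v_1(1+\rho^2)}\right\}.$$

Conditioning on $W_\rho$ gives, for $j=1,2$,

$$\widehat R(t)=\int e^{itz}R(z)\,dz=e^{-v_j(1-\rho^2)t^2/2}E\{g_j(W_\rho)e^{it\rho W_\rho}\mid V=v_j\}. \tag{E.1}$$

Hardy's theorem (Hardy (1933)) states that $R=0$ if $|R(z)|\le Ke^{-z^2/(2a)}$ and $|\widehat R(t)|\le Ke^{-bt^2/2}$ with $b>a>0$. It applies with $a=v_1(1+\rho^2)$ and $b=v_2(1-\rho^2)$, by our assumption on $\rho$. Since $\rho\ne0$, (E.1) then forces $g_1=g_2=0$ almost everywhere. This contradicts $\alpha_2g_1+\alpha_1g_2=1$.

So, for any $\eta>0$, there is a bounded $h$ with $\Lambda(h)=1$ and $\|T_\rho h\|\le\eta$. Centering preserves both properties, so we take $Eh(Z)=0$. Then

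$$T_0h(x)=\Pr(V=v_2\mid W_0=x)-\alpha_2,$$

a nonzero function that does not depend on $\eta$.

Let $\delta=1/\|h\|_\infty$, and let $Y$ given $Z=z$ have density $1+\delta h(z)(2y-1)$ on $(0,1)$. Then $Y$ is uniform, and its density given $W_r=x$ is $1+\delta T_rh(x)(2y-1)$. For the pair $(W_r,Y)$:

- The maximal correlation is $\delta\|T_rh\|/3^{1/2}$.
- Chatterjee's coefficient, $6\int_0^1\mathrm{var}\{\Pr(Y\le y\mid W_r)\}\,dy$, is $\delta^2\|T_rh\|^2/5$.
- The mutual information lies between $\delta^2\|T_rh\|^2/9$ and $\delta^2\|T_rh\|^2/3$, because $s^2/3\le(1+s)\log(1+s)-s\le s^2$ for $|s|\le1$.
- The squared distance correlation is a fixed multiple of $\delta^2N_h(r)$. Here $N_h(r)\le\|T_rh\|^2\int F_Z(1-F_Z)\,dx$, and $N_h(0)>0$ is determined by $T_0h$.

Each measure is therefore positive at $r=0$. The ratio of its values at $r=\rho$ and $r=0$ tends to zero with $\eta$. $\square$

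### Appendix F. Proof of Theorem 4

Given $W_\rho=x$, the density of $Z$ is

$$c_\nu\eta^{\nu+1}\{\eta^2+(z-\xi)^2\}^{-(\nu+2)/2},\qquad\xi=\rho x,\quad\eta=\{(1-\rho^2)(\nu+x^2)\}^{1/2}.$$

This has the form of the generalized Poisson kernel; see Caffarelli and Silvestre (2007). Direct differentiation shows that it is annihilated by $\partial_\xi^2+\partial_\eta^2-\nu\eta^{-1}\partial_\eta$.

Fix a bounded $h$ with $Eh(Z)=0$, and put $u(x,\rho)=E\{h(Z)\mid W_\rho=x\}$. As a function of $(\xi,\eta)$, $u$ solves the same equation. By scaling, its derivatives of order $j$ are $O(\eta^{-j})$.

Put $x=\nu^{1/2}\sinh s$ and $\rho=\cos\theta$, with $0<\theta<\pi$. Then $\xi+i\eta=\nu^{1/2}\sinh(s+i\theta)$. The equation $\Delta u=\nu\nabla\log\eta\cdot\nabla u$ is preserved by this holomorphic substitution, so

$$(u_{ss}-\nu\tanh s\;u_s)+(u_{\theta\theta}-\nu\cot\theta\;u_\theta)=0. \tag{F.1}$$

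**Proof of (i).** Let $s_t$ and $\theta_t$ be independent diffusions whose generators are the two operators in (F.1). Start $s_t$ from its stationary density, which is proportional to $\cosh^{-\nu}s$. Under this density, $\nu^{1/2}\sinh s$ has the $t_\nu$ law. Start $\theta_t$ at $\arccos\rho_1$.

Let $T$ be the first time that $|\cos\theta_t|=\rho_2$. It is almost surely finite, as the exit time of a nondegenerate diffusion from a compact subinterval of $(0,\pi)$. Put

$$W^{(1)}=\nu^{1/2}\sinh s_0,\qquad W^{(2)}=\mathrm{sgn}(\cos\theta_T)\,\nu^{1/2}\sinh s_T.$$

Both variables have the $t_\nu$ law, by stationarity, independence and symmetry.

The function $u$ is bounded and satisfies $u(x,-\rho)=u(-x,\rho)$. Itô's formula, (F.1) and optional stopping therefore give

$$u(W^{(1)},\rho_1)=E\{u(W^{(2)},\rho_2)\mid W^{(1)}\}. \tag{F.2}$$

Given $(W^{(1)},W^{(2)})$, draw $Z^*$ from the conditional law of $Z$ given $W_{\rho_2}=W^{(2)}$. Then $(W^{(2)},Z^*)$ has the law of $(W_{\rho_2},Z)$. Since (F.2) holds for every $h$, the pair $(W^{(1)},Z^*)$ has the law of $(W_{\rho_1},Z)$. Moreover, $W^{(1)}$ and $Z^*$ are independent given $W^{(2)}$.

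Take $\Pi$ to be the conditional law of $W^{(1)}$ given $W^{(2)}$. As $Y$ is generated from $Z$ alone, (i) follows.

**Proof of (ii).** Let $f_Z$ be the $t_\nu$ density and $\mathcal L=(1-\rho^2)\partial_\rho^2+(\nu-1)\rho\,\partial_\rho$. We have $\{(\nu+x^2)f_Z\}'=-(\nu-1)xf_Z$, so (F.1) becomes

$$f_Z\,\mathcal Lu=-\{(\nu+x^2)f_Zu_x\}_x.$$

By the derivative bounds above, $u$, $u_\rho$, $u_{\rho\rho}$ and $(1+|x|)u_x$ are bounded for $\rho$ in compact subsets of $(-1,1)$. Recall that $D(x,\rho)=\int_{-\infty}^xuf_Z$, and note that $\int uf_Z=0$ for every $\rho$. Hence $D$, $D_\rho$ and $D_{\rho\rho}$ are $O(|x|^{-\nu})$ at infinity, and

$$\mathcal LD=-(\nu+x^2)f_Zu_x.$$

Integrate by parts twice. The boundary terms are $O(|x|^{1-2\nu})$ and vanish, so

$$\begin{aligned}\int D\,\mathcal LD\,dx&=\int(\nu+x^2)D_x^2\,dx-(\nu-1)\int xDD_x\,dx\\&=\int(\nu+x^2)D_x^2\,dx+\frac{\nu-1}2N_h.\end{aligned}$$

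It follows that

$$\mathcal LN_h=2(1-\rho^2)\int D_\rho^2\,dx+2\int D\,\mathcal LD\,dx\ge(\nu-1)N_h.$$

Equivalently,

$$\{(1-\rho^2)^{-(\nu-1)/2}N_h'\}'\ge(\nu-1)(1-\rho^2)^{-(\nu+1)/2}N_h. \tag{F.3}$$

Since $N_h$ is even, $N_h'(0)=0$. So (F.3) shows that $N_h$ is nondecreasing on $[0,1)$.

If $h$ is not almost everywhere zero and $\rho>0$, then

$$E\{h(Z)h(W_\rho)\}=\sum_{j\ge0}\rho^jEa_j^2(V)/j!>0.$$

Thus $N_h(\rho)>0$, and (F.3) makes $N_h$ strictly increasing.

When $Y$ and $Z$ are dependent, $F(y\mid\cdot)-F(y)$ is nonzero for a set of $y$ of positive $F$-measure. Integrating over $y$ proves (ii). $\square$
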